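# Delay-Constrained Admission Control of Fluid Flows: Service-Curve Duality and a Tight Inapproximability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Worst-case delay guarantees are usually obtained by reserving resources for each flow on each link of its path. We ask whether any efficient method can guarantee a better use of capacity. We consider leaky-bucket flows of divisible data, in slotted time, on given paths with at most $h$ capacitated links each. The problem is to find the least scaling of the capacities under which all deadlines can always be met. We show that its approximability threshold is exactly $\kappa_h=\inf_{z>1}(z+h-1)\ln z/(z-1)$, where $\kappa_2=2$ and $\kappa_h\sim\ln h$. Per-link service curves come within a factor $\kappa_h$ of a clairvoyant scheduler. For every $h\ge2$, any smaller factor is $\mathcal{NP}$-hard to achieve, both for clairvoyant and for centralized online scheduling. The hard instances have a constant number of capacitated links, but exponentially large propagation delays, written in binary. We also prove a duality theorem: the capacity required by the best service curves equals the supremum of that required by a clairvoyant scheduler over all covers of the network. This value admits a FPTAS.

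**Keywords** Delay-constrained Routing · Admission Control · Network Calculus · Hardness of Approximation · Linear Programming Duality

**Mathematics Subject Classification** 90B18 · 90C60 · 68Q17

## 1 Introduction

A network that carries control traffic or live media must decide, before accepting a set of flows, whether it can deliver all their data on time however the sources behave within their contracts. The standard answer is to set resources aside for each flow on each link. Frangioni, Galli and Scutellà [1] showed how to optimize a path together with the rates reserved along it, and algorithms for their model continue to be developed [2]. These methods take the reservation mechanism as given. A scheduler that coordinates several links may need less capacity, so it is natural to ask how much of this saving an efficient admission procedure can secure.

On a single link the answer is known: Earliest Deadline First (EDF) is optimal, and a simple test decides admissibility [3, 4]. In networks, per-hop deadlines with reshaping [5] and general service curves [6] improve on reserved rates, and parametric families of curves have been optimized in [7]. For unit packets, Andrews and Zhang [8] meet the deadlines up to a logarithmic factor under natural necessary conditions. The related hardness results that we know concern indivisible packets [9], the worst rather than the best scheduler [10], or periodic tasks on a processor [11, 12]. The last two are closest in spirit to ours, as they also encode a hard problem in the arithmetic of time. In particular, [12] excludes constant speed-up factors when release times are prescribed. None of them settles the case of divisible leaky-bucket traffic, where each link is easy and each fixed traffic pattern gives a linear program.

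In this paper we determine the approximability of that case, for given paths with at most $h$ capacitated links. We first prove that service curves are exactly as powerful as clairvoyant scheduling in the worst *cover* of the network, and that the best curves can be found by a FPTAS. Their worst-case loss with respect to the single-link test is $\kappa_h$, a constant that Vovk and Wang [13] found in a statistical problem. We then prove our main result: unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm, whether or not it uses reservations, has a factor below $\kappa_h$. The reduction turns every example with zero sustained rates in which the single-link test is inaccurate into a hardness result with the same gap. In this it resembles Raghavendra's theorem [14], but it needs only Håstad's theorem on linear equations [15]. It uses exponentially large propagation delays, so it does not exclude pseudo-polynomial algorithms.

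## 2 The Delay-Constrained Admission Problem

Time is divided into slots $t\in\mathbb Z$, data are divisible, and buffers are unlimited. Each arc $e$ of a directed multigraph has a nonnegative integer propagation delay and a capacity $c_e\in(0,\infty]$ per slot. We call *links* the arcs of finite capacity, and *delay lines* the others.

Flow $i$ has a given simple path, a *burst* $\sigma_i>0$, a *rate* $0\le\rho_i\le\sigma_i$, and an integer *deadline* $\delta_i$ not smaller than the propagation delay of the path. We write $P_i=(e_1,\dots,e_{h_i})$ for the links of the path, with $1\le h_i\le h$. All finite data are rational and written in binary.

A *pattern* specifies the amount of each flow entering the network in each slot. Only finitely many amounts are nonzero, and at most $\sigma_i+\rho_i(m-1)$ units of flow $i$ enter in any $m\ge1$ consecutive slots.

### 2.1 Delay Modeling

The *offset* $o_{ie}$ is the propagation delay of the part of the path that precedes link $e$. The *window* $D_i\ge1$ is $\delta_i+1$ minus the propagation delay of the whole path. Data entering in slot $t_0$ must cross each $e_k$ in a slot $t_k+o_{ie_k}$, where

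$$t_0\le t_1\le\dots\le t_{h_i}\le t_0+D_i-1. \tag{1}$$

Thus a flow is described by $P_i$, its offsets, $D_i$, $\sigma_i$ and $\rho_i$. Any nonnegative, nondecreasing integer offsets can be realized by placing a private delay line before each link.

A *schedule* divides the data of a pattern among itineraries satisfying (1). It has *speed* $s$ if no link $e$ carries more than $sc_e$ in a slot. We are interested in two values:

- $s_{opt}$, the infimum of the speeds at which every pattern has a schedule;
- $s_{on}$, the same infimum when the schedules must come from one *online* policy, whose transmissions in slot $t$ depend only on the arrivals, at all sources, up to slot $t$.

Clearly $s_{opt}\le s_{on}$. The *Delay-Constrained Admission* problem (DCA) asks for these values.

### 2.2 The Single-Link Test

We use the following classical fact [16]. Divisible jobs with release and due slots can be processed with capacity $c$ per slot if and only if, for every interval of $m$ slots, the jobs released and due within it have total size at most $cm$. In that case EDF processes them on time.

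Define the *demand* of flow $i$ by $\varphi_i(m):=\sigma_i+\rho_i(m-D_i)$ if $m\ge D_i$, and $\varphi_i(m):=0$ otherwise. It bounds the amount of data whose whole window lies within $m$ given slots. Hence each link, taken alone, can serve its flows at speed

$$s_{loc}:=\max_e\ \sup_{m\ge1}\ \frac{1}{c_em}\sum_{i:\,e\in P_i}\varphi_i(m). \tag{2}$$

This value is computable in polynomial time, since only the points $m=D_i$ and the limit $m\to\infty$ matter.

For a vector $n=(n_e)_{e\in P_i}$ of nonnegative integers, let $|n|$ be the sum of its entries.

**Lemma 2.1** *Let flow $i$ send $\sigma_i$ in slot $\tau$ and $\rho_i$ in each of the next $|n|$ slots. Let $I_1,\dots,I_{h_i}$ be consecutive intervals, starting at $\tau$, of lengths $n_{e_1},\dots,n_{e_{h_i}}$. In every schedule, at least $\varphi_i(|n|)$ units of the flow cross some link $e_k$ during $I_k+o_{ie_k}$.*

*Proof* Put $T_k:=\tau-1+n_{e_1}+\dots+n_{e_k}$. The data entering in slots $\tau,\dots,\tau+|n|-D_i$ amount to $\varphi_i(|n|)$, and have $t_0>T_0$ and $t_{h_i}\le T_{h_i}$. For the first $k$ with $t_k\le T_k$ we have $t_k\ge t_{k-1}>T_{k-1}$, that is, $t_k\in I_k$. □

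Taking only $n_e$ nonzero and $\tau=-o_{ie}$, for all flows through $e$, gives $s_{loc}\le s_{opt}$. The inequality can be strict.

**Example 2.1** Take two links of unit capacity and three flows with unit bursts, zero rates and zero offsets. Flows 1 and 2 use only $e_1$ and only $e_2$, respectively, with window 1. Flow 3 uses $(e_1,e_2)$, with window 2. Then $s_{loc}=1$. Let flows 1 and 3 send in slot 0, and flow 2 in slot 1. All three units must cross $e_1$ in slot 0 or $e_2$ in slot 1, so $s_{opt}\ge3/2$.

## 3 The Per-Link Reservation Case

A *reservation* of speed $s$ gives each flow $i$ a *service curve* $\beta_{ie}:\mathbb Z_+\to\mathbb R_+$ on each $e\in P_i$, such that

$$\sum_{i:\,e\in P_i}\beta_{ie}(m)\le sc_em\qquad\text{for all links } e\text{ and } m\in\mathbb Z_+, \tag{3}$$

$$\sum_{e\in P_i}\beta_{ie}(n_e)\ge\varphi_i(|n|)\qquad\text{for all flows } i\text{ and } n\in\mathbb Z_+^{P_i}. \tag{4}$$

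Let $s_{res}$ be the least speed of a reservation; it is attained, by compactness. We may assume the curves nondecreasing, since replacing $\beta_{ie}(m)$ by $\inf_{m'\ge m}\beta_{ie}(m')$ preserves (3)–(4). When packets are negligibly small, the reserved rates of [1] correspond to the linear curves $\beta_{ie}(m)=r_{ie}m$.

### 3.1 Duality and Computation

The sufficiency of (3)–(4) is standard network calculus [6, 17]. We include the argument for our model.

**Proposition 3.1** $s_{on}\le s_{res}$.

*Proof* Fix a flow $i$. Let $V_0(t)$ be the amount that has entered by slot $t$, and put

$$V_k(t):=\min_{m\ge0}\{V_{k-1}(t-m)+\beta_{ie_k}(m)\}.$$

These functions are nondecreasing, and $V_k\le V_{k-1}$ because $\beta_{ie}(0)=0$. By (4) and the leaky-bucket constraint,

$$V_{h_i}(t+D_i-1)\ge\min_{m\ge0}\{V_0(t+D_i-1-m)+\varphi_i(m)\}\ge V_0(t).$$

For the data in position $x>0$ of the flow, let $d_k$ be the first $t$ with $V_k(t)\ge x$. Then $d_0\le\dots\le d_{h_i}\le d_0+D_i-1$, so any choice of $t_k\in[d_{k-1},d_k]$ satisfies (1). Whether $V_k(t)\ge x$ depends only on the values of $V_0$ that are smaller than $x$. Hence all $d_k$ are known when the data enter.

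The data with $[d_{k-1},d_k]\subseteq[u,v]$ amount to $\max\{0,V_k(v)-V_{k-1}(u-1)\}\le\beta_{ie_k}(v-u+1)$. By (3), EDF respects all these intervals, shifted by the offsets, on every link. □

For the converse we use covers, a device that also describes linear relaxations in coding theory [18]. An $M$-fold *cover* of an instance has $M$ copies of each link and of each flow. For each $i$ and $e\in P_i$, an arbitrary bijection specifies which copy of $e$ each copy of $i$ crosses. All numerical data and the order of the links are unchanged. Every link therefore sees the same flows as before, and every flow the same links. In particular, $s_{loc}$ is unchanged.

**Theorem 3.1** *For every instance $\mathcal I$,*

$$s_{res}(\mathcal I)=\sup\{s_{opt}(\mathcal B):\ \mathcal B\text{ is a cover of }\mathcal I\}.$$

*Proof* A reservation for $\mathcal I$ can be copied to every cover, so Proposition 3.1 gives "$\ge$".

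Now take a rational $0<s<s_{res}$. By (3), each variable $\beta_{ie}(m)$ lies in a compact interval. Hence finitely many constraints (4), say those with all $n_e\le N$, are already incompatible with (3) and nonnegativity. Farkas' lemma gives nonnegative integers $\pi_i(n)$ and $\lambda_e(m)$, for $0\le n_e,m\le N$, such that

$$\sum_{n:\,n_e=m}\pi_i(n)\le\lambda_e(m)\qquad\text{for all } i,\ e\in P_i,\ m, \tag{5}$$

$$\sum_{i,n}\pi_i(n)\varphi_i(|n|)>s\sum_{e,m}c_e\,m\,\lambda_e(m). \tag{6}$$

Let $T$ be large and $T':=T+hN+\max o_{ie}$. For each $e$, $m$ and $u\in\{1,\dots,T'\}$, create $\lambda_e(m)$ copies of $e$ with the mark $(m,u)$. The mark designates the $m$ slots starting at $u$.

For each $i$, $n$ and $\tau\in\{1,\dots,T\}$, create $\pi_i(n)$ copies of $i$ that send as in Lemma 2.1. Each of them requests, for every $k$, a copy of $e_k$ with the mark

$$(n_{e_k},\ \tau+n_{e_1}+\dots+n_{e_{k-1}}+o_{ie_k}).$$

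For given $i$, $e$ and mark $(m,u)$, the vector $n$ determines $\tau$. By (5) there are at most $\lambda_e(m)$ such requests, so they can be granted injectively. Adding unmarked copies of links and silent copies of flows, we extend these injections to bijections and obtain a cover.

By Lemma 2.1, the marked intervals must carry at least $T$ times the left-hand side of (6). At speed $s$ they can carry at most $T'$ times the right-hand side. Since $T'/T\to1$, for large $T$ there is no schedule of speed $s$. □

Hence, if a correct admission rule accepts all covers of the instances it accepts, then it accepts only instances with $s_{res}\le1$. Also, suppose that the bipartite incidence graph of flows and links is a forest. Every cover is then a disjoint union of copies of the instance, so $s_{opt}=s_{on}=s_{res}$.

**Theorem 3.2** *A reservation of speed at most $(1+\varepsilon)s_{res}$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

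*Proof* Assume $\varepsilon=1/q$ with $q$ integer, and drop the flow index. Let $\eta:=\max\{1,\ q\lfloor D/(hq(q+1))\rfloor\}$ and $K:=\lceil qD/\eta\rceil=O(hq^3)$. Consider the curves with

$$\beta_e(m)=b_{e,\lfloor m/\eta\rfloor}\quad(m<K\eta),\qquad \beta_e(m)=\sigma+\rho m\quad(m\ge K\eta),$$

where $b\ge0$, $b_{e,0}=0$, and

$$\sum_{e\in P}b_{e,j_e}\ge\varphi\big(\eta|j|+h(\eta-1)\big)\qquad\text{for all } j\in\{0,\dots,K-1\}^P. \tag{7}$$

These curves satisfy (4). Indeed, entries $n_e\ge K\eta$ can be replaced by zero, because $\varphi(m+n_e)-\varphi(m)\le\sigma+\rho n_e$, and then (7) applies.

The left-hand side of (3) has polynomially many affine pieces. It suffices to impose (3) at their endpoints and on the final slope. Constraints (7) can be separated by dynamic programming over the links and the partial sums of $j$. We can therefore minimize $s$ over these curves in polynomial time.

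To bound the minimum, take nondecreasing optimal curves $\beta^*$ and put $b_{e,j}:=\beta^*_e(\lfloor(1+\varepsilon)j\eta\rfloor)$. If $\eta=1$, then (7) follows from (4). Otherwise $q$ divides $\eta$, so no rounding occurs. The right-hand side of (7) vanishes unless $\eta|j|\ge D-h\eta\ge hq\eta$. In that case $(1+\varepsilon)\eta|j|\ge\eta|j|+h\eta$, and (7) again follows from (4).

Finally, for $m\ge K\eta\ge qD$ we have $\sigma+\rho m=\varphi(m+D)\le\beta_e^*(m+D)$. Thus $\beta_e(m)\le\beta_e^*(\lfloor(1+\varepsilon)m\rfloor)$ for all $m$, and (3) holds with speed $(1+\varepsilon)s_{res}$. □

### 3.2 The Worst-Case Ratio

To identify the hardness threshold we need the largest possible ratio $s_{res}/s_{loc}$. Let

$$\kappa_h:=\inf_{z>1}\frac{(z+h-1)\ln z}{z-1}. \tag{8}$$

For a given $z$, write $a:=1/(z+h-1)$ and $b:=za$. Then $(h-1)a+b=1$, and the quotient in (8) equals $\ln(b/a)/(b-a)$.

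We have $\kappa_2=2$, $\kappa_3\approx2.75$ and $\kappa_{10}\approx4.56$. This is the constant for merging $h$ p-values by their harmonic mean, and $\kappa_h/\ln h\to1$ [13]. The proofs in this subsection adapt the risk-aggregation arguments behind that result.

We need a theorem of Wang and Wang [19]. Suppose that a distribution on $[a,b]$ has a monotone density and a mean $\mu$ with $a+(b-a)/h\le\mu\le b-(b-a)/h$. Then there are $h$ random variables with that distribution whose sum is constant.

**Lemma 3.1** *For $h\ge2$ there are random variables $U_1,\dots,U_h$, each uniform on $[0,h\kappa_h]$, with $\sum_k1/U_k\ge1$ almost surely.*

*Proof* For $h=2$ take $U_2=4-U_1$. For $h\ge3$ the quotient in (8) decreases near $z=1$ and tends to infinity. It thus has a minimizer $z>1$, at which $hz\ln z=(z-1)(z+h-1)$. This gives

$$h\kappa_h=\frac1{ab}=\frac1a+\frac{h-1}{b}.$$

Together with $\ln z\ge2(z-1)/(z+1)$, it also gives $z\ge h-1$.

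If $U$ is uniform on $[1/b,1/a]$, then $1/U$ has a decreasing density on $[a,b]$ and mean $ab\kappa_h=1/h=a+(b-a)/h$. By [19], $h$ such variables can be coupled so that their reciprocals sum to 1.

For the rest of $[0,h\kappa_h]$, give a uniformly chosen index a value $u$ uniform on $[0,1/b]$. Give all other indices the value $u':=1/a+(h-1)(1/b-u)$. Each coordinate is then uniform on $[0,1/b]\cup[1/a,h\kappa_h]$. The sum $1/u+(h-1)/u'$ equals 1 at $u=1/b$. It is nonincreasing in $u$, because $u'\ge z/b\ge(h-1)u$. It remains to mix the two couplings in proportion to the lengths of their ranges. □

**Proposition 3.2** *Every instance satisfies $s_{res}\le\kappa_hs_{loc}$. For every $h\ge2$ there are instances with zero rates, $s_{loc}=1$, and $s_{res}$ arbitrarily close to $\kappa_h$.*

*Proof* Extend the demands to real arguments by rounding down. For any $z>1$, put

$$\beta_{ie}(m):=\frac1{b-a}\int_a^b\varphi_i(m/y)\,dy.$$

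By (2), these curves satisfy (3) with $s=s_{loc}\ln(b/a)/(b-a)$.

To check (4) for $n\ne0$, let $y_e:=n_e/|n|$. Note that $\varphi_i(n_e/y)\ge\varphi_i(|n|)$ whenever $y\le y_e$. If some $y_e\ge b$, that link alone satisfies (4). Otherwise the left-hand side of (4) is at least

$$\varphi_i(|n|)\sum_{e\in P_i}\frac{y_e-a}{b-a}\ge\varphi_i(|n|)\,\frac{1-ha}{b-a}=\varphi_i(|n|).$$

For the second claim, take $h$ links of unit capacity in series. They are crossed by flows $i=1,\dots,Q$, with $\sigma_i=1$, $\rho_i=0$, $D_i=i$ and zero offsets. Then $s_{loc}=1$. For flow $i$, use Lemma 3.1 to define $n_k:=\min\{\lceil i/U_k\rceil,Q\}$, so that $|n|\ge i$. We have $\Pr[n_k=m]\le i\,w_m$, where

$$w_1=1,\qquad w_m=\frac1{h\kappa_hm(m-1)}\quad(1<m<Q),\qquad w_Q=\frac1{h\kappa_h(Q-1)}.$$

Take expectations in (4), divide by $i$, sum over the flows and apply (3). With $H_Q:=\sum_{i\le Q}1/i$, this gives

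$$H_Q\le s_{res}\,h\sum_{m=1}^Qmw_m\le s_{res}\Big(h+\frac{H_Q+2}{\kappa_h}\Big).$$

The claim follows as $Q\to\infty$. □

On these instances linear curves need speed $H_Q$. The loss of rate reservation is therefore unbounded even for fixed $h$.

## 4 The General Case

We have shown that

$$s_{loc}\le s_{opt}\le s_{on}\le s_{res}\le\kappa_hs_{loc}. \tag{9}$$

An algorithm that examines the whole instance might hope to locate $s_{opt}$ or $s_{on}$ more precisely. We now show that this is hard.

The idea is to split each flow into many small ones that experience different propagation delays between links. If some sparse set of times is almost invariant under these delays, the sources can repeat a bad pattern at all those times. If every sparse set is far from invariant, congestion on one link cannot be aligned with congestion on another. Each piece of data then needs to wait at only one link.

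### 4.1 Resonant Delays

We use Håstad's theorem [15] in the following form. Fix a prime $p\ge3$, and consider systems of linear equations modulo $p$ with three variables in each equation. It is $\mathcal{NP}$-hard to distinguish systems in which some assignment satisfies at least a fraction $1-1/p$ of the equations from systems in which none satisfies more than a fraction $2/p$.

For a finite multiset $\Omega$ of nonnegative integers, let $\omega_1,\omega_2,\dots$ be independent uniform elements of $\Omega$. Put $\zeta_r:=\omega_1+\dots+\omega_r$, with $\zeta_0=0$. A finite set $S\subset\mathbb Z$ is *sparse* if it has at most $\sqrt p$ elements among any $p$ consecutive integers.

**Lemma 4.1** *For every prime $p\ge3$, given $\Omega$ in binary, it is $\mathcal{NP}$-hard to distinguish the following cases.*

*(R) There is a finite nonempty $S\subset\mathbb Z$, with elements at least $p$ apart, such that $\Pr[\tau+\omega_1\in S]\ge1-2/p$ for $\tau$ uniform in $S$.*

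*(N) For every sparse $S$ and every $r\ge1$,*

$$\sum_{\tau\in S}\Pr[\tau+\zeta_r\in S]\le\frac{6|S|}{\sqrt p}.$$

*Proof* Take a system in variables $x_1,\dots,x_\nu$, and put $x_0:=1$. Write equation $j$ as $\sum_{v\in V_j}g_{jv}x_v\equiv0\pmod p$, where $V_j$ consists of $0$ and three other indices. Let $R:=16p^2$, $N:=4p^2R$ and $M:=2N$.

The multiset $\Omega$ has one element

$$\omega=\sum_{v\in V_j}M^v\big((t\,g_{jv}\bmod p)+p\,\xi_v\big) \tag{10}$$

for each equation $j$, each $t\in\{0,\dots,p-1\}$ and each $\xi\in\{0,\dots,R-1\}^{V_j}$. As $p$ is fixed, it is constructed in polynomial time.

Suppose that $x$ satisfies a fraction at least $1-1/p$ of the equations. Let

$$S:=\Big\{\sum_{v=0}^\nu M^vy_v:\ y\in\{0,\dots,N-1\}^{\nu+1},\ \sum_{v=0}^\nu x_vy_v\equiv0\pmod p\Big\}.$$

Two elements whose digits differ only in $y_0$ are at least $p$ apart. Any other two are more than $M-N\ge p$ apart.

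If $\omega$ comes from a satisfied equation $j$, adding its digits to $y$ preserves the congruence. These digits are smaller than $pR$, so the sum lies in $S$ unless $y_v\ge N-pR$ for some $v\in V_j$. For a uniform element of $S$ each $\lfloor y_v/p\rfloor$ is uniform, so this exception has probability at most $4pR/N=1/p$. Hence (R) holds.

Suppose now that no assignment satisfies more than a fraction $2/p$. Put $\chi(u):=\exp(2\pi\sqrt{-1}\,u)$ and $F(\theta):=\mathbb E\,\chi(\theta\omega_1)$. We claim that

$$|F(\theta)|\le3/p\qquad\text{if }\ 1/(2p)<|\theta|\le1/2. \tag{11}$$

Write $\theta M^v\equiv\bar x_v/p+d_v\pmod1$, with $\bar x_v$ integer and $|d_v|\le1/(2p)$. The range of $\theta$ implies $\bar x_0\not\equiv0\pmod p$. Conditionally on equation $j$, the expectation of $\chi(\theta\omega_1)$ is

$$\mathbb E_t\Big[\chi\Big(\frac tp\sum_{v\in V_j}g_{jv}\bar x_v\Big)\,\chi\Big(\sum_{v\in V_j}d_v\,(t\,g_{jv}\bmod p)\Big)\Big]\ \prod_{v\in V_j}\mathbb E_{\xi_v}\chi(p\,d_v\xi_v). \tag{12}$$

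Assume that $\sum_vg_{jv}\bar x_v\not\equiv0\pmod p$. There are two cases.

- If some $v\in V_j$ has $|d_v|>1/(32p^2)$, its factor in the product is a geometric average of modulus at most $1/(2Rp|d_v|)\le1/p$.
- Otherwise the second factor in the brackets is within $2\pi\cdot4p/(32p^2)\le1/p$ of 1, while the first averages to zero.

In both cases (12) has modulus at most $1/p$. The remaining equations are those satisfied by the assignment $\bar x_v/\bar x_0$ modulo $p$, and they form a fraction at most $2/p$. This proves (11).

Let $S$ be sparse and $G(\theta):=\sum_{\tau\in S}\chi(\theta\tau)$. By orthogonality,

$$\sum_{\tau\in S}\Pr[\tau+\zeta_r\in S]=\int_{-1/2}^{1/2}|G|^2F^r\,d\theta\le\int_{-1/2}^{1/2}|G|^2|F|\,d\theta.$$

By Parseval's identity, the range in (11) contributes at most $3|S|/p$.

For $|\theta|\le1/(2p)$, the sum $E(\theta):=\sum_{u=0}^{p-1}\chi(\theta u)$ has modulus at least $2p/\pi$. Parseval's identity and sparsity give

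$$\int_{-1/2}^{1/2}|GE|^2\,d\theta=\sum_{u\in\mathbb Z}|S\cap(u-p,u]|^2\le\sqrt p\cdot p\,|S|.$$

This range therefore contributes at most $\pi^2|S|/(4\sqrt p)$. Adding the two contributions proves (N). □

### 4.2 From Gaps to Hardness

The next lemma lets us treat the clairvoyant and online problems together.

**Lemma 4.2** *Let $\Delta:=\max_{i,e}(o_{ie}+D_i)$, and let $p$ be a positive integer. Increase all offsets by $p\Delta$, keeping the windows. Then $s_{opt}$ is unchanged, and the new instance has $s_{on}\le(1+1/p)s_{opt}$.*

*Proof* The change only translates the schedules in time, which proves the first claim.

Divide all traffic into $p$ equal shares. For share $j$, cut time into blocks of $p\Delta$ slots, starting at the slots congruent to $j\Delta$ modulo $p\Delta$. The arrivals in a block are all known before any of them reaches a link. They form a pattern, so their share can be scheduled at speed $s_{opt}/p$.

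Two blocks of share $j$ can use links at the same time only in slots congruent to $j\Delta,\dots,j\Delta+\Delta-1$ modulo $p\Delta$. These sets of slots are disjoint for different shares. Hence at most $p+1$ blocks are active in any slot. □

Let $\mathcal B$ be an instance with zero rates, and $c_{min}$ its least link capacity. An *$\varepsilon$-variant* of $\mathcal B$ has the same links. Each flow is replaced by several flows with the same links and window, which share its burst equally. Their offsets are arbitrary, and the rates of all flows sum to at most $\varepsilon c_{min}$.

**Theorem 4.1** *Fix an instance $\mathcal B$ with zero rates and $\varepsilon>0$. Given an $\varepsilon$-variant $\mathcal J$ of $\mathcal B$, with offsets in binary, it is $\mathcal{NP}$-hard to distinguish*

$$s_{opt}(\mathcal J)\ge s_{opt}(\mathcal B)-\varepsilon\qquad\text{from}\qquad s_{on}(\mathcal J)\le s_{loc}(\mathcal B)+\varepsilon.$$

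*Proof* We may assume $\varepsilon<s_{opt}(\mathcal B)$. Choose a pattern $A$ of $\mathcal B$ that has no schedule of speed $s_1:=s_{opt}(\mathcal B)-\varepsilon/2$. Choose an integer $\Lambda\ge\max(o_{ie}+D_i)$ such that, after a translation, $A$ is supported in slots $0,\dots,\Lambda-1$. We call *frame* $\tau$ the $\Lambda$ slots starting at $\tau\Lambda$. Let $\bar\sigma:=\sum_i\sigma_i$, and let $p$ be a large prime depending only on $\mathcal B$ and $\varepsilon$.

Given $\Omega$ as in Lemma 4.1, construct $\mathcal J$ with one flow $(i,\omega)$ for each flow $i$ of $\mathcal B$ and each $\omega=(\omega_1,\dots,\omega_h)\in\Omega^h$. It has links $P_i$, window $D_i$, and

$$\text{burst }\ \sigma_i':=\frac{\sigma_i}{|\Omega|^h},\qquad\text{rate }\ \frac{\sigma'_i}{(p-1)\Lambda},\qquad\text{offsets }\ o_{ie_k}+\Lambda\zeta_k.$$

This takes polynomial time. The rates sum to at most $\bar\sigma/(p-1)$. Thus $\mathcal J$ is an $\varepsilon$-variant for large $p$, and

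$$s_{loc}(\mathcal J)\le s_{loc}(\mathcal B)+\frac{\bar\sigma}{(p-1)c_{min}}. \tag{13}$$

*Case (R).* In each frame $\tau\in S$, let flow $(i,\omega)$ repeat the traffic of flow $i$ in $A$, divided by $|\Omega|^h$. It sends at most $\sigma_i'$ per frame, because $\rho_i=0$. An interval of $m$ slots that meets $r\ge2$ of these frames has $m-1\ge(r-1)(p-1)\Lambda$. So this is a pattern of $\mathcal J$. Suppose that it has a schedule of speed $s$.

Call $(\tau,\omega)\in S\times\Omega^h$ *good* if $\tau+\zeta_k\in S$ for $k=1,\dots,h$. Given $\omega_1,\dots,\omega_{k-1}$, the variable $\tau+\zeta_{k-1}$ takes each value with probability at most $1/|S|$. By (R), the probability that $\tau+\zeta_{k-1}\in S$ but $\tau+\zeta_k\notin S$ is thus at most $2/p$. Hence the fraction $\gamma$ of good pairs is at least $1-2h/p$.

For a good pair, consider the itineraries $(t_0,t_1,\dots)$ of the data sent in frame $\tau$ by the flows $(i,\omega)$, for all $i$. Subtract $\tau\Lambda$ from each $t_k$ and multiply the amounts by $|\Omega|^h$. The result is a schedule of $A$ in $\mathcal B$, of some speed. Average these schedules over all good pairs.

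The load of the average on link $e$ in slot $t$ comes from data that cross $e$, in $\mathcal J$, in the slots $t+\tau'\Lambda$ with $\tau'\in S$. Each such crossing is counted at most once. The load is therefore at most

$$\frac{|\Omega|^h}{\gamma\,|S|\,|\Omega|^h}\cdot|S|\,sc_e=\frac{sc_e}{\gamma}.$$

It follows that $s/\gamma>s_1$, and so

$$s_{opt}(\mathcal J)\ge(1-2h/p)\,s_1. \tag{14}$$

*Case (N).* Take any pattern of $\mathcal J$. Flow $(i,\omega)$ sends at most $3\sigma_i'$ in any $p$ consecutive frames. Call *batch* the data that it sends in one frame $\tau$. The batch makes a *visit* to each link $e_k$ of its path. The *date* of the visit is $\tau+\zeta_k$, and its *weight* is the size of the batch. By the choice of $\Lambda$, in any schedule a visit of date $d$ takes place within frames $d$ and $d+1$.

The visits with dates in $p$ consecutive integers have total weight at most $3h\bar\sigma$. Let $S$ be the set of dates whose visits have total weight above $3h\bar\sigma/\sqrt p$. Then $S$ and all its subsets are sparse. For $d\in S'\subseteq S$, put

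$$\deg_{S'}(d):=\sum_{r=1}^{h-1}\big(\Pr[d+\zeta_r\in S']+\Pr[d-\zeta_r\in S']\big).$$

The two probabilities have the same sum over $d\in S'$. By (N), every nonempty $S'$ thus has an element of degree at most $12h/\sqrt p$. Starting from $S$, repeatedly remove such an element until none is left.

We now choose a *main* visit for each batch. Among its visits with date in $S$, choose one whose date was removed last. If there is none, choose any visit. All other visits are *minor*. We claim that the minor visits of any date $d$ have total weight at most

$$36h^2\bar\sigma/\sqrt p. \tag{15}$$

For $d\notin S$ this follows from the definition of $S$. For $d\in S$, let $S'$ be the set that remained just before $d$ was removed. Fix $i$ and $k$. For each $\omega$, at most one batch of $(i,\omega)$ has its $k$-th visit at date $d$. If that visit is minor, then the main visit $k'\ne k$ has date $d+\zeta_{k'}-\zeta_k\in S'$. By the union bound, this happens for a fraction at most $\deg_{S'}(d)\le12h/\sqrt p$ of the vectors $\omega$. Each batch has size at most $3\sigma_i/|\Omega|^h$, so summing over $i$ and $k$ proves (15).

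Let each batch wait only at the link of its main visit, and cross the other links immediately. Its whole window is then available at that link. By Sect. 2.2, EDF serves all main visits at speed $s_{loc}(\mathcal J)$. In any slot, the minor visits add a load of at most twice (15). Therefore

$$s_{opt}(\mathcal J)\le s_{loc}(\mathcal J)+\frac{72h^2\bar\sigma}{c_{min}\sqrt p}. \tag{16}$$

Finally, apply Lemma 4.2 to $\mathcal J$; the result is still an $\varepsilon$-variant. For $p$ large enough, (14) gives the first alternative of the theorem in case (R), while (13) and (16) give the second in case (N). □

With Example 2.1, the theorem shows that any factor below $3/2$ is hard already in networks with two links. With one link the problem is solved exactly by (2).

### 4.3 The Threshold

Choosing $\mathcal B$ by Theorem 3.1 gives the following consequence.

**Corollary 4.1** *For every instance $\mathcal I$ with zero rates and every $\varepsilon>0$, there is a cover of $\mathcal I$ among whose $\varepsilon$-variants $\mathcal J$, with offsets in binary, it is $\mathcal{NP}$-hard to distinguish*

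$$s_{opt}(\mathcal J)\ge s_{res}(\mathcal I)-\varepsilon\qquad\text{from}\qquad s_{on}(\mathcal J)\le s_{loc}(\mathcal I)+\varepsilon.$$

*Proof* Take a cover $\mathcal B$ with $s_{opt}(\mathcal B)\ge s_{res}(\mathcal I)-\varepsilon/2$. Apply Theorem 4.1 with $\varepsilon/2$, recalling that $s_{loc}(\mathcal B)=s_{loc}(\mathcal I)$. □

This gap is the widest possible, up to $\varepsilon$, for each such $\mathcal I$. Every variant has $s_{loc}(\mathcal J)\ge s_{loc}(\mathcal I)$. It also has $s_{res}(\mathcal J)\le s_{res}(\mathcal I)+\varepsilon$: split the curves of $\mathcal I$ equally, and add to each the linear curve given by the rate of its flow.

We can now state the main result.

**Theorem 4.2** *Fix $h\ge2$, and consider DCA with divisible data, at most $h$ links on each given path, and delays written in binary.*

1. *Both $s_{opt}$ and $s_{on}$ can be approximated within a factor $\kappa_h$ in polynomial time.*
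2. *For every $\varepsilon>0$ it is $\mathcal{NP}$-hard to distinguish $s_{opt}\ge\kappa_h-\varepsilon$ from $s_{on}\le1+\varepsilon$. This holds even if the number of links and all windows are bounded by a constant depending only on $h$ and $\varepsilon$.*

*Consequently, unless $\mathcal P=\mathcal{NP}$, neither value can be approximated in polynomial time within any factor smaller than $\kappa_h$.*

*Proof* For the first claim, compute $s_{loc}$ and use (9). For the second, Proposition 3.2 provides an instance with zero rates, $s_{loc}=1$ and $s_{res}\ge\kappa_h-\varepsilon/2$. Apply Corollary 4.1 to it with $\varepsilon/2$. The cover does not depend on the input, and its variants keep its links and windows. □

The hard paths can be realized with at most $2h$ arcs. Hence, even if delay lines are counted as hops, the threshold for paths of at most $H$ arcs is $(1+o(1))\ln H$.

## 5 Conclusions

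For divisible leaky-bucket traffic on given paths, service curves are optimal in two senses. On each instance, they require the least capacity that suffices in all its covers, and this capacity admits a FPTAS. In the worst case, they lose a factor $\kappa_h$ at most, and no polynomial-time admission procedure guarantees a smaller one unless $\mathcal P=\mathcal{NP}$. Reserved rates have no such guarantee, which supports extending the routing models of [1, 2] to curves satisfying (3)–(4).

Three questions remain open. The reduction needs exponentially large propagation delays, and we do not know whether the threshold is the same when they are polynomially bounded or zero. The online policy of Lemma 4.2 is centralized, so our hardness result does not cover the value attainable by distributed policies. Finally, we have not determined the threshold when paths are chosen together with the schedule.
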